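\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\id}{\mathrm{id}}
\newcommand{\pass}{\textsf{pass}}
\newcommand{\blank}{\textsf{blank}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Byzantine Collaborative Learning Without Agreement:\\
An Honest Majority Can Replace the Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trusted server can train a model with $n$ clients of which $t<n/2$ are
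Byzantine. Peer-to-peer algorithms replace the server by an agreement
subroutine, which without signatures needs $t<n/3$. In this work, we show that
the stronger requirement is only the price of ending with a single model. For
every $t<n/2$, we give a deterministic protocol that runs any deterministic
server algorithm over synchronous point-to-point links. Each non-faulty client
obtains a model that the trusted server could have produced. If $f\le t$ clients
are faulty, at most $1+\lfloor f/(n-2t)\rfloor$ different models arise, and we
prove that this is optimal for every $f$. A client computes at most
$\lfloor n/(n-2t)\rfloor$ gradients per learning round, which is within one of
the best rate for a black-box emulation. As a special case, the nodes can learn
all non-faulty inputs while holding at most $k$ different vectors if and only if
$n>2t+t/k$. For $k=1$ this is the theorem of Pease, Shostak and Lamport.
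\end{abstract}

\section{Introduction}

In collaborative learning, clients keep their data and exchange gradients. When
a trusted server collects the gradients, a robust rule such as the geometric
median copes with any Byzantine minority~\cite{pillutla,mixing}. Without a
server, a Byzantine client can send different gradients to different peers, and
the models of the non-faulty clients drift apart. The usual remedy is to run
exact or approximate agreement in every learning
round~\cite{liu,jungle,source}. This lowers the resilience to $t<n/3$, and it may
also weaken the aggregation rule. For instance, Cambus, Melnyk, Milentijevi\'c
and Schmid~\cite{source} report a $2$-approximation of the geometric median with
a server, and a $2\sqrt d$-approximation with agreement in dimension $d$.

The experiments in~\cite{source} contain a hint that agreement asks for too
much: training succeeded even with a subroutine that need not converge. Indeed, a
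client wants a good model, and it may not matter whether all others hold the same
one. This paper asks what it costs to obtain the guarantees of a trusted server
when agreement is impossible.

There is an expensive solution. Every client can act as the server of its own
training run. This works for $t<n/2$, but each client computes $n$ gradients per
learning round, and all final models may differ. It is not clear that one can do
better. When $t\ge n/3$, a Byzantine client can make two groups of peers accept
two different gradients, and neither group can rule out that the sender is
correct. If many senders could do this independently, every client would be left
with its own model after a single learning round.

We show that the senders cannot do this independently. The ways in which a
minority can divide a majority are described by a chordal graph, and the number of
its maximal cliques depends only on $t/n$.

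\subsection{Our contributions}

Throughout, $t<n/2$ is the known bound on the number of Byzantine nodes and
$f\le t$ is their true number. We assume no signatures, no broadcast channel and
no trusted setup.

\begin{enumerate}
\item We present a deterministic protocol that emulates a trusted server for $T$
learning rounds (Theorem~\ref{thm:main}). Every non-faulty client outputs a run of
the server that contains the true answer of every non-faulty client in every
round. At most $1+\lfloor f/(n-2t)\rfloor$ different runs are output, and each
client computes at most $\lfloor n/(n-2t)\rfloor\,T$ gradients. For example,
$t<2n/5$ gives at most two models and four gradients per learning round, for any
$n$. With a factor $1+\eta$ more gradients, the protocol needs only
$O(T+n^4/\eta)$ communication rounds.

\item We prove that the number of runs is optimal for every $f\le t$, and that the
number of gradients per round is optimal for black-box emulation up to an additive
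one (Theorems~\ref{thm:forks} and~\ref{thm:work}). For $f=t$, the bound on the
number of models holds for every deterministic algorithm that can learn from
identical data.

\item We determine when interactive consistency is solvable with at most $k$
different output vectors: this is the case exactly when $n>2t+t/k$
(Corollary~\ref{cor:ic}).

\item We conclude that every worst-case guarantee of a deterministic server
algorithm holds unchanged for each client of a peer-to-peer network. This covers
any aggregation rule, any dimension and non-convex losses. We spell out the case
of the geometric median (Corollary~\ref{cor:median}).
\end{enumerate}
The results are theoretical. Messages have polynomial length, but the local
computation enumerates subsets of nodes, as the algorithms of~\cite{source} do,
and takes exponential time.

\subsection{Organization}

Section~\ref{sec:prelim} defines server emulation and recalls a property of
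chordal graphs. Section~\ref{sec:model} introduces the objects that the nodes
maintain. Section~\ref{sec:theory} proves the lower bounds, the combinatorial
lemmas and the main theorem. Section~\ref{sec:related} discusses related work and
the origin of the techniques, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Network}

There are $n$ nodes, also called clients, with identities $[n]$. They communicate
in synchronous rounds over authenticated point-to-point links. A message sent to
all nodes also reaches its sender. Byzantine nodes act arbitrarily and have
unlimited knowledge and computing power. We denote the set of the $n-f$ non-faulty
nodes by $H$, and we write
\[
h=n-t,\qquad g=n-2t\ge1 .
\]
Any two sets of at least $h$ identities have at least $g$ identities in common.

\subsection{Centralized learning and server emulation}

A centralized algorithm runs for $T$ learning rounds. In round $s$, the server
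sends each client a query, such as the current model. It gets back a vector $V_s$
of $n$ answers with $\ell$ bits each, such as rounded gradients. The queries and the
final model are deterministic functions of the vectors received so far. The answer of
a non-faulty client $j$ is therefore a function $A_j$ of the earlier vectors. This
function depends on the private data of $j$, including any samples that $j$ draws.
One evaluation of $A_j$ corresponds to one gradient computation.

\begin{definition}[Genuine transcript]
A transcript $(V_1,\dots,V_T)$ is \emph{genuine} if
$V_s[j]=A_j(V_1,\dots,V_{s-1})$ for all $s\le T$ and all $j\in H$.
\end{definition}

These are exactly the transcripts that a trusted server can see when the nodes
outside $H$ are Byzantine.

\begin{definition}[Server emulation]
A \emph{server emulation} is a deterministic protocol in which each node $j$ has
oracle access to $A_j$, and every non-faulty node outputs a genuine transcript. The
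different outputs of non-faulty nodes are called \emph{forks}. The \emph{work} of
node $j$ is the number of times it evaluates $A_j$.
\end{definition}

\subsection{Chordal graphs}

A \emph{hole} is an induced cycle of length at least four, and a graph without holes
is \emph{chordal}. We use the running intersection property~\cite{blair}: the
maximal cliques of a chordal graph can be ordered as $\cC_1,\dots,\cC_q$ so that,
with $\cR_j=\cC_{j+1}\cup\dots\cup\cC_q$, for every $j<q$ the set
$\cC_j\cap\cR_j$ is contained in one clique $\cC_{j'}$ with $j'>j$.

\begin{lemma}\label{lem:order}
In such an order, for every $j<q$ there are non-adjacent vertices
$Z_j\in\cC_j\setminus\cR_j$ and $D_j\in\cR_j$ such that every neighbor of $Z_j$ in
$\cR_j$ belongs to $\cC_j$ and is adjacent to $D_j$.
\end{lemma}
\begin{proof}
Choose $Z_j\in\cC_j\setminus\cC_{j'}$, so that $Z_j\notin\cR_j$. As $\cC_{j'}$ is
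maximal, it contains a vertex $D_j$ not adjacent to $Z_j$. Let $W\in\cR_j$ be a
neighbor of $Z_j$, and let $\cC_a$ be the last clique containing both. Then $a\le j$.
If $a<j$, both lie in $\cC_a\cap\cR_a$ and hence in a later clique, a contradiction.
Thus $W\in\cC_j\cap\cR_j\subseteq\cC_{j'}$.
\end{proof}

\section{Model}\label{sec:model}

Each node of our protocol publishes a log. A Byzantine node may show different
logs to different nodes. Each node therefore keeps track of all sets of logs that
could be the logs of the non-faulty nodes, and it groups these sets into camps. Each
camp carries one run of the server.

\subsection{Versions and camps}

A \emph{version} is a pair consisting of an identity and a bit string. A
\emph{quorum} is a set $X$ of at least $h$ versions with distinct identities, and
$\id(X)$ is the set of these identities. Two quorums are \emph{compatible} if they
contain the same version of each identity that occurs in both. Since $g\ge1$,
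compatible quorums share a version. The protocol will enforce the converse.

\begin{definition}[Clean family, camp]
A finite family of quorums is \emph{clean} if any two of its members that share a
version are compatible. We view a family as a graph in which distinct compatible
quorums are adjacent. Its maximal cliques are called \emph{camps}.
\end{definition}

For a clique $\cC$, the union $\bigcup\cC$ contains at most one version of each
identity.

\subsection{Logs}

The protocol has an integer parameter $m\ge1$. Let $P=\lfloor 3n^3/m\rfloor$ and
$E=T+nP$. The protocol runs in \emph{phases} of two communication rounds, grouped into
\emph{epochs} $0,\dots,E$. The last epoch has $3n^3+2$ phases and every other epoch has
$m+1$. A phase that is not the first of its epoch is a \emph{slot}.

A \emph{history} of length $e$ is a sequence of $e$ vectors whose $n$ coordinates are
answers or the symbol $\pass$. For a history $\pi$, let $\bar\pi$ be the result of
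deleting all vectors that contain a $\pass$. On a first reading one may take
$m>3n^3$. Then $P=0$, and no non-faulty node will use $\pass$.

In phase $r$, each node appends an $r$-th entry to its log. The entry has the
following parts.
\begin{itemize}
\item At most $n^2$ \emph{requests} and at most $n^3$ \emph{relays}. These are pairs
$(j,p)$, where $j\in[n]$ and $p$ is a bit position within the first $r-1$ entries of
a log.
\item At most $n^4$ \emph{quotes}. A quote is such a pair together with a bit. It
states that the log of $j$ has this bit at position $p$.
\item If $r$ is a slot of epoch $e$, either $\blank$ or a \emph{table}. A table is a
set of at most $n/g$ pairs $(I,\pi)$, where $I\subseteq[n]$ and $\pi$ is a history of
length $e$.
\item If $r$ is the first phase of epoch $e\ge1$, the $e$-th \emph{sheet}. A sheet is
either $\pass$ or a map that assigns answers to at most $n/g$ histories of length
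$e-1$. We say that the sheet $\pass$ has the value $\pass$ at every history.
\end{itemize}
Entries are padded to a common length, polynomial in $n$, $T$, $\ell$ and $\log m$. A
receiver replaces a missing or malformed entry by a fixed well-formed one.

In the first round of a phase, each node sends its new entry to all nodes. In the
second round, it forwards the $n$ entries it has just received to all nodes. After
phase $r$, node $i$ thus holds for each $j$ a log of $r$ entries received directly
from $j$. These $n$ versions form the \emph{row} of $i$. For each $a$ and $j$, it also
holds the log of $j$ as forwarded by $a$. These versions are \emph{known} to $i$. They
include the rows of all non-faulty nodes.

\begin{definition}[Split point, calm node]
A pair $(j,p)$ is a \emph{split point} of node $i$ if two versions of $j$ known to $i$
differ for the first time at position $p$. Node $i$ is \emph{calm} after phase $r$ if
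none of its split points lies in the entries $r-2$, $r-1$ and $r$.
\end{definition}

The prefix tree of $n$ strings branches at most $n-1$ times. Hence, a node has fewer
than $n^2$ split points during the entire execution, and it fails to be calm after at
most $3n^2$ phases.

\subsection{Scenarios and labels}

\begin{definition}[Scenario]\label{def:scenario}
A \emph{scenario} of phase $r$ is a quorum $X$ of logs with $r$ entries that satisfies
the following conditions.
\begin{enumerate}
\item[(S1)] Let $u,v\in X$, possibly equal, and let $s<r$. Every request in entry $s$
of $u$ is a relay in entry $s+1$ of $v$. Every relay in entry $s$ of $u$ is quoted in
entry $s+1$ of $v$. Every quote in $u$ about the identity of $v$ agrees with the log of
$v$.
\item[(S2)] No version in $X$ has more than $3n^2$ blanks. If all versions in $X$ have a
table in some slot, then the list
$\{\pi:(I,\pi)\text{ is in the table and }\id(X)\subseteq I\}$ is the same for all of
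them. We say that $X$ \emph{commits} this list in this slot.
\item[(S3)] No version in $X$ has more than $P$ sheets equal to $\pass$. If its $e$-th
sheet is not $\pass$, then this sheet is defined on all histories of some list that $X$
commits in epoch $e-1$.
\end{enumerate}
\end{definition}

We write $X|_s$ for the quorum obtained by truncating all logs to $s$ entries, and we
use the same notation for cliques. Truncations of scenarios are scenarios, and truncation
preserves compatibility.

Let $\cC$ be a non-empty clique of scenarios of a phase in epoch $e$. A history
$(V_1,\dots,V_e)$ \emph{fits} $\cC$ if two conditions hold. First, for each $j$, at most
$P$ of the values $V_1[j],\dots,V_e[j]$ are $\pass$. Second, for each version in
$\bigcup\cC$, say with identity $j$, and each $s\le e$, the $s$-th sheet of this version
has the value $V_s[j]$ at $(V_1,\dots,V_{s-1})$.

\begin{definition}[Label]\label{def:label}
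The \emph{label} $\lambda(\cC)$ is the following history of length $e$.
\begin{enumerate}
\item[(L1)] If some scenario in $\cC$ commits a list in epoch $e$, then $\lambda(\cC)$ is
the lexicographically first history that fits $\cC$ and belongs to all lists committed in
epoch $e$ by scenarios in $\cC$.
\item[(L2)] Otherwise, if $e=0$, the label is the empty history. If $e\ge1$, let $\pi$ be
the label of $\cC$ truncated to the last phase of epoch $e-1$. Then $\lambda(\cC)$ is $\pi$
followed by one vector. Its coordinate $j$ is the value at $\pi$ of the $e$-th sheet of the
version of $j$ in $\bigcup\cC$, or $0^\ell$ if there is no such version.
\end{enumerate}
If a required history or value does not exist, the label is undefined.
\end{definition}

Note that the label depends only on $\cC$ and not on the node that computes it.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Lower bounds}

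We use the method of Fischer, Lynch and Merritt~\cite{flm}. Consider a system of
processes, each of which runs the protocol under some identity. Links are symmetric. A
process is linked to at most one process of each other identity, and it hears nothing from
the remaining identities. Call a set of at least $h$ pairwise linked processes
\emph{plausible}. The members of a plausible set have the same views as in an execution in
which they are exactly the non-faulty nodes, since the Byzantine nodes can send them the
messages of the rest of the system.

\begin{theorem}\label{thm:forks}
Let $f\le t<n/2$. Every server emulation has an execution with at most $f$ Byzantine nodes
and at least $1+\lfloor f/g\rfloor$ forks, even for $T=\ell=1$.
\end{theorem}
\begin{proof}
We may assume $q=\lfloor f/g\rfloor\ge1$. Divide the identities into groups
$G_0,\dots,G_q$ and $B_1,\dots,B_q$. The groups $G_0$ and $G_q$ have size $h-qg\ge g$ and
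all others have size $g$, for a total of $2h-g=n$.

Create one process for each identity in $G_0\cup\dots\cup G_q$, and link these processes
pairwise. Create two copies $B_c^0$ and $B_c^1$ of each group $B_c$, with answers $0$ and
$1$. Link all processes of the $0$-copies pairwise, and do the same for the $1$-copies.
Finally, link $B_c^0$ to $G_0,\dots,G_{c-1}$ and link $B_c^1$ to $G_c,\dots,G_q$. For each
$c\in[q]$, the sets
\[
G_0\cup\dots\cup G_{c-1}\cup B^0_c\cup\dots\cup B^0_q
\quad\text{and}\quad
G_c\cup\dots\cup G_q\cup B^1_1\cup\dots\cup B^1_c
\]
have size $h$ and are plausible. Hence, a process in $G_a$ outputs $1$ for the identities
in $B_c$ if $c\le a$, and $0$ if $c>a$. The plausible set $G_0\cup\dots\cup G_q$ thus has
$q+1$ forks, and it misses only $qg\le f$ identities.
\end{proof}

\begin{theorem}\label{thm:work}
Let $n/3\le t<n/2$ and $k=1+\lfloor t/g\rfloor$.
\begin{enumerate}
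\item[(a)] If $2^\ell\ge k$, every server emulation has an execution in which a non-faulty
node has work at least $1+(2k-1)(T-1)$.
\item[(b)] Suppose that a deterministic learning algorithm outputs models within distance
$\varepsilon$ of $z$ whenever all non-faulty nodes have the same loss
$\lVert\theta-z\rVert_2^2$. Then it has executions in which $k$ non-faulty nodes output
models that are arbitrarily far from each other.
\end{enumerate}
\end{theorem}
\begin{proof}
Divide the identities into sets $O$, $G$ and $B$ of sizes $g$, $t$ and $t$. Divide $G$ into
$G_1,\dots,G_{k-1}$ and $B$ into $B_1,\dots,B_{k-1}$, all of size at least $g$. Create one
original process per identity. For each $c\in[k-1]$, also create a copy $G^c$ of all of $G$
and a copy $B^c$ of all of $B$. Link the processes pairwise within each of the sets
\[
O\cup G,\qquad O\cup B,\qquad G_c\cup B^c,\qquad B_c\cup G^c\qquad(c\in[k-1]).
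\]
No process is linked to two processes of the same identity, and all these sets are
plausible.

(a) Let the first answer be $0$ for the originals and $c$ for $G^c$ and $B^c$. The first
vector output by $O$ is zero. The first vector output by $G_c$ is $0$ on $G$ and $c$ on $B$,
and the one output by $B_c$ is $c$ on $G$ and $0$ on $B$. We obtain $2k-1$ transcripts with
different first vectors. A process $o\in O$ lies in both $O\cup G$ and $O\cup B$, so all these
transcripts contain its true answers. It must have evaluated $A_o$ on each of their
$1+(2k-1)(T-1)$ proper prefixes. Otherwise, changing $A_o$ at such a prefix would change no
view and would make an output incorrect.

(b) Give $O\cup B$ the loss with minimizer $z_0$, and give $G_c\cup B^c$ the loss with
minimizer $z_c$. Then $O$ outputs models near $z_0$ and $G_c$ outputs models near $z_c$. All
these processes lie in the plausible set $O\cup G$, and $z_0,\dots,z_{k-1}$ are arbitrary.
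\end{proof}

Observe that $\lfloor n/g\rfloor=1+\lfloor 2t/g\rfloor$ is either $2k-1$ or $2k$.

\subsection{The number of camps}

In this subsection we fix a clean family. We repeatedly use the following property.
\begin{equation}\label{eq:path}
\text{If $X,Y,Z$ is an induced path, then }\id(X)\cap\id(Y)\cap\id(Z)=\emptyset .
\end{equation}
Indeed, $X$ and $Z$ would both contain the version that $Y$ has of a common identity, and they
would therefore be compatible.

A \emph{sun} is the graph formed by a triangle and three pairwise non-adjacent outer vertices,
one for each edge of the triangle and adjacent to exactly the two ends of that edge.

\begin{lemma}\label{lem:forbidden}
A clean family contains no hole of length four and no induced sun. Moreover, no quorum is
adjacent to all vertices of a hole.
\end{lemma}
\begin{proof}
Any three vertices of a hole of length four form an induced path. By~\eqref{eq:path}, each
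identity occurs in at most two of the four quorums. This gives $4h\le2n$, which is false.

Any four vertices of a sun contain an induced path on three vertices. If the four include two
or three triangle vertices, then they include an outer vertex that is adjacent to one of these
and not to another. Otherwise, they include a triangle vertex and its two outer neighbors. We
get $6h\le3n$, which is false as well.

Finally, let $Y$ be adjacent to all vertices of a hole of length $c\ge4$.
By~\eqref{eq:path}, the quorums of the hole that contain a given identity of $Y$ form a clique,
so there are at most two of them. No identity occurs in three consecutive quorums of the hole,
so every identity occurs in at most $c-2$ of them. Since $|Y|\ge h$ and $c-2\ge2$,
\[
ch\le 2|Y|+(c-2)(n-|Y|)\le 2h+(c-2)t<ch ,
\]
a contradiction.
\end{proof}

The next lemma shows that each additional camp costs the adversary $g$ nodes.

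\begin{lemma}\label{lem:camps}
Let $X$ and $Y$ be compatible quorums, possibly equal, that lie together in $q$ camps. Then at
least $(q-1)g$ identities lie outside $\id(X)\cup\id(Y)$. In particular, $|X\cap Y|\ge qg$.
\end{lemma}
\begin{proof}
Restrict the family to the quorums compatible with both $X$ and $Y$. The maximal cliques of the
restricted family are the $q$ given camps. Since $X$ is adjacent to all other members, the
restricted family is chordal by Lemma~\ref{lem:forbidden}. Take $\cR_j$, $Z_j$ and $D_j$ from
Lemma~\ref{lem:order}, where $\cR_0$ is the whole restricted family. Note that $X,Y\in\cR_j$ for
all $j<q$.

We construct sets of identities
$[n]=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_{q-1}$ such that
\begin{equation}\label{eq:majority}
2\,|\id(W)\cap\Omega_j|\ge|\Omega_j|+g\qquad\text{for all }W\in\cR_j .
\end{equation}
This holds for $j=0$ because $2h=n+g$. Let $1\le j<q$. By~\eqref{eq:majority} for $j-1$, any two
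members of $\cR_{j-1}$ have at least $g$ common identities in $\Omega_{j-1}$. We can therefore
choose two sets of size $g$,
\[
S_j\subseteq\id(Z_j)\cap\id(X)\cap\Omega_{j-1},\qquad
S'_j\subseteq\id(Z_j)\cap\id(D_j)\cap\Omega_{j-1}.
\]
Consider $W\in\cR_j$. If $W$ is adjacent to $Z_j$, then $Z_j,W,D_j$ is an induced path, and
$\id(W)$ avoids $S'_j$ by~\eqref{eq:path}. Otherwise $Z_j,X,W$ is an induced path, and $\id(W)$
avoids $S_j$. The first case applies to $X$ and $Y$. Hence, $S'_j$ lies outside
$\id(X)\cup\id(Y)$, and in particular it is disjoint from $S_j$.

Let $\Omega_j=\Omega_{j-1}\setminus(S_j\cup S'_j)$. This removes $2g$ identities, of which at most
$g$ belong to any $W\in\cR_j$, so~\eqref{eq:majority} holds for $j$.

The disjoint sets $S'_1,\dots,S'_{q-1}$ prove the first claim. The second follows from
$|X\cap Y|\ge 2h-(n-(q-1)g)=qg$.
\end{proof}

A node does not know which of its scenarios is the true one, so it has to compute gradients for
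the camps of all of them. The next two lemmas bound this number. We call a clique $\cK$
\emph{dominating} if every quorum of the family is compatible with some member of $\cK$.

\begin{lemma}\label{lem:chordal}
A clean family with a dominating clique $\cK$ is chordal.
\end{lemma}
\begin{proof}
Suppose not, and take a hole with the fewest vertices outside $\cK$. By
Lemma~\ref{lem:forbidden}, its length is at least five. We claim that some $X\in\cK$ outside the
hole has two neighbors $Y,Y'$ on the hole such that each of the two arcs between $Y$ and $Y'$ has
an interior vertex outside $\cK$.

If the hole meets $\cK$, it does so in one vertex or in two consecutive vertices. Let $Y'$ be one
of them, and let $Y$ be a vertex at distance at least two along the hole from each of them. Any
neighbor $X\in\cK$ of $Y$ satisfies the claim.

Now assume that the hole avoids $\cK$, and let $N(Y)\ne\emptyset$ be the set of neighbors of $Y$
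in $\cK$. For two consecutive vertices of the hole these sets are nested, as otherwise we get a
hole of length four. Choose consecutive vertices $Y,W,Y'$ with $N(W)\subseteq N(Y')$. The set
$N(Y)\cap N(W)$ is non-empty, and any $X$ in it satisfies the claim.

By Lemma~\ref{lem:forbidden}, some vertex of the hole is not adjacent to $X$. It lies in the
interior of one of the two arcs. Walk from it in both directions to the nearest neighbors of $X$.
Together with $X$, this part of the arc is a hole. It avoids the interior of the other arc, and so
it has fewer vertices outside $\cK$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:load}
In a clean family with a dominating clique $\cK$, at most $n/g$ camps meet $\cK$.
\end{lemma}
\begin{proof}
By enlarging $\cK$, we may assume that it is a camp. Let $U=\bigcup\cK$, so that $|U|\le n$. For a
quorum $Z$, let $M(Z)$ be the set of camps that contain $Z$ and meet $\cK$. We first show that
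\begin{equation}\label{eq:room}
|Z\cap U|\ge g\,|M(Z)| .
\end{equation}
By Lemma~\ref{lem:camps}, it suffices to find $X\in\cK$ that lies in all camps of $M(Z)$. If
$Z\in\cK$, take $X=Z$. For $Z\notin\cK$, we show that the non-empty sets $\cC\cap\cK$ with
$\cC\in M(Z)$ are nested.

Otherwise, there are $\cC,\cC'\in M(Z)$ and $X,X'\in\cK$ with $X\in\cC\setminus\cC'$ and
$X'\in\cC'\setminus\cC$. As $\cC$, $\cC'$ and $\cK$ are maximal, there are $Y\in\cC$ incompatible
with $X'$, $Y'\in\cC'$ incompatible with $X$, and $D\in\cK$ incompatible with $Z$. The quorums
$X,X',Z$ form a triangle, and each of $Y,Y',D$ is adjacent to a different pair of its vertices. An
edge between $Y$ and $Y'$ gives the hole $Y,X,X',Y'$, and the other two possible edges are symmetric.
Without such edges we have an induced sun. Both contradict Lemma~\ref{lem:forbidden}, which
proves~\eqref{eq:room}.

The family is chordal by Lemma~\ref{lem:chordal}. Take the order $\cC_1,\dots,\cC_q$ and the quorums
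$Z_j$ from Lemma~\ref{lem:order}, and let $Z_q\in\cC_q$ be arbitrary. Going through the camps $\cC_j$
that meet $\cK$ in this order, we assign to each of them $g$ versions of $Z_j\cap U$ that have not been
assigned before.

To see that this is possible, suppose that a version assigned to an earlier camp $\cC_a$ lies in
$Z_j$. Then $Z_a$ and $Z_j\in\cR_a$ share a version and are adjacent, so $Z_j\in\cC_a$ by
Lemma~\ref{lem:order}. Thus $\cC_a\in M(Z_j)\setminus\{\cC_j\}$. At most $g(|M(Z_j)|-1)$ versions of
$Z_j\cap U$ are therefore taken, and $g$ remain by~\eqref{eq:room}. The lemma follows from $|U|\le n$.
\end{proof}

\subsection{Camp approach}

After each phase, node $i$ considers two families. The family $\cP_i$ consists of the scenarios
that are contained in the row of $i$ and contain the log of $i$ itself. The family $\cF_i$
consists of the scenarios that are made of versions known to $i$ and are compatible with some
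member of $\cP_i$. Thus $\cP_i$ is a dominating clique of $\cF_i$.

For a camp $\cC$ of $\cF_i$, let $I_i(\cC)$ be the set of identities whose version in the row of $i$
lies in $\bigcup\cC$. Since $\cC$ is maximal,
\begin{equation}\label{eq:member}
X\in\cC\iff\id(X)\subseteq I_i(\cC)\qquad\text{for all }X\in\cP_i .
\end{equation}
Algorithm~\ref{alg:camp} describes the protocol. The first entry of a log is empty.

\begin{algorithm}[tbh]
\caption{Server emulation with resilience $t<n/2$, code for node $i$}\label{alg:camp}
\begin{algorithmic}[1]
\For{each phase $r$}
\State Send entry $r$ to all nodes, then forward the received entries to all nodes
\State Compute $\cP_i$ and $\cF_i$, and prepare entry $r+1$ as follows
\State Request all split points of $i$
\State Relay all requests found in the $r$-th entries of the row
\State Quote from the row all relays found in the $r$-th entries of the row
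\If{phase $r+1$ is a slot}
  \If{$i$ is calm}
    \State Write the table of all pairs $(I_i(\cC),\lambda(\cC))$, where $\cC$ is a camp of $\cF_i$
    \Statex \hspace{6em} that meets $\cP_i$ and has a label
    \State Set $\pi_i$ to the label of the first camp of $\cF_i$ that contains all of $\cP_i$
  \Else
    \State Write $\blank$
  \EndIf
\ElsIf{phase $r+1$ starts an epoch}
  \If{in some slot of the ending epoch, all versions in $\bigcup\cP_i$ have a table}
    \State Take the table of $i$ in the first such slot
    \State Write the sheet that maps each history $\pi$ of this table to $A_i(\bar\pi)$
    \Statex \hspace{6em} (or to $0^\ell$ if $\bar\pi$ already has at least $T$ vectors)
  \Else
    \State Write the sheet $\pass$
  \EndIf
\EndIf
\EndFor
\State Output the first $T$ vectors of $\bar\pi_i$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:clean}
If a non-faulty node $i$ is calm after phase $r$, then $\cF_i$ is clean.
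\end{lemma}
\begin{proof}
Suppose that $Y,Z\in\cF_i$ share a version $v$ but contain different versions of some identity $j$.
Let $p$ be the first position where these differ. Since $i$ is calm, $p$ lies in the first $r-3$
entries, and so $i$ requests $(j,p)$ in entry $r-2$.

The scenario $Y$ shares a version $u$ with some $X\in\cP_i$. By (S1) for $X$, the version $u$ relays
$(j,p)$ in entry $r-1$. By (S1) for $Y$, the version $v$ quotes $(j,p)$ in entry $r$. By (S1) for $Y$
and for $Z$, the quoted bit agrees with both versions of $j$, a contradiction.
\end{proof}

By Lemmas~\ref{lem:load} and~\ref{lem:clean}, the tables and sheets of a non-faulty node have at most
$n/g$ items. All its entries are therefore well-formed.

Let $H^r$ be the quorum of the true logs of the non-faulty nodes after phase $r$. Let $\cN^r$ be the
family of all scenarios of phase $r$ that are compatible with $H^r$ and consist of versions from the
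rows of non-faulty nodes. This family does not refer to any particular node. If $X\in\cN^r$ and
$s\le r$, then $X|_s\in\cN^s$.

\begin{lemma}\label{lem:view}
The following holds after every phase $r$ and for every $i\in H$.
\begin{enumerate}
\item[(a)] $H^r$ is a scenario, and hence $H^r\in\cP_i$.
\item[(b)] If $i$ is calm, then the camps of $\cF_i$ that contain $H^r$ are exactly the camps of
$\cN^r$. Moreover, every $Y\in\cN^r$ with $i\in\id(Y)$ belongs to $\cP_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that (a) implies (b) for the same phase. We have $\cN^r\subseteq\cF_i$, because $i$ knows
the rows of all non-faulty nodes and $H^r\in\cP_i$. Conversely, let $Y\in\cF_i$ be compatible with
$H^r$, and let $a$ be any node in the non-empty set $H\cap\id(Y)$. Then $Y$ contains the true log of $a$.

We claim that $Y$ is contained in the row of $a$. Otherwise, $Y$ and this row contain different versions
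of some $j$. Both are known to $i$, so $i$ requests their first difference $(j,p)$ in entry $r-2$. Node
$a$ relays it in entry $r-1$ and quotes the bit from its own row in entry $r$. This violates (S1) for $Y$.
Hence, $\cN^r$ is exactly the set of members of $\cF_i$ that are compatible with $H^r$, which gives the
statement about camps. The claim for $a=i$ gives the last statement.

We now prove (a) by induction on $r$. It is trivial for $r=1$. Condition (S1) holds by construction, and
a non-faulty node writes at most $3n^2$ blanks. Suppose that all non-faulty nodes have a table in a slot
$s\le r$. Then they were all calm after phase $s-1$. By (b) and~\eqref{eq:member}, the list that each of
these tables gives for $H$ consists of the labels of the camps of $\cN^{s-1}$. This proves (S2).

For (S3), consider a sheet of $i\in H$ other than $\pass$. When $i$ prepared it, the true logs formed a
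member of $\cP_i$ by induction. So $H^r$ commits a list in the slot chosen by $i$, and the sheet covers
this list. It remains to count passes. Mark a slot if some log in the row of $i$ has one of its first
$3n^2$ blanks there. At most $3n^3$ slots are ever marked. If $i$ passes, then by (S2) for the members of
$\cP_i$, all $m$ slots of the ending epoch are marked. Hence, $i$ passes at most $P$ times.
\end{proof}

Scenarios can disappear at any time, and different nodes can be calm in different phases. The next lemma
shows that the labels survive such changes.

\begin{lemma}\label{lem:label}
Let $r$ be a phase of epoch $e$, and let $\cC\subseteq\cN^r$ be a non-empty clique. Then $\lambda(\cC)$ is
defined, fits $\cC$, and belongs to every list committed in epoch $e$ by a scenario in $\cC$.
\end{lemma}
\begin{proof}
We use induction on $r$ and follow the two cases of Definition~\ref{def:label}.

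\textbf{Case (L1).} Let $s\le r$ be the last slot in which a scenario in $\cC$ commits. Phase $s-1$ also
belongs to epoch $e$. Extend $\cC|_{s-1}$ to a camp $\cC'$ of $\cN^{s-1}$, and let $\pi=\lambda(\cC')$. By
induction, $\pi$ is defined and fits $\cC'$. No sheet is written in the phases $s,\dots,r$, so $\pi$ fits
$\cC$. Also by induction, $\pi$ belongs to all lists that scenarios in $\cC$ commit in epoch $e$ before
slot $s$.

Let $X\in\cC$ commit in slot $s$, and choose $a\in H\cap\id(X)$. Then $X$ contains the true log of $a$, so
$a$ was calm after phase $s-1$. By Lemma~\ref{lem:view}(b), at that time $X|_{s-1}\in\cP_a$, and $\cC'$ was
a camp of $\cF_a$. The table of $a$ thus contains $(I_a(\cC'),\pi)$, and $\id(X)\subseteq I_a(\cC')$
by~\eqref{eq:member}. Hence, $\pi$ belongs to the list that $X$ commits in slot $s$. We have found a history
that meets all requirements of (L1), so the label is defined and has the claimed properties.

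\textbf{Case (L2).} For $e=0$ there is nothing to prove. For $e\ge1$, the history $\pi$ in (L2) is defined
by induction. It fits the truncated clique and belongs to all lists that scenarios in $\cC$ commit in epoch
$e-1$. By (S3), the $e$-th sheet of each version in $\bigcup\cC$ is $\pass$ or is defined on one of these
lists. It therefore has a value at $\pi$, and $\lambda(\cC)$ is defined. If $j$ has a version in
$\bigcup\cC$, the passes in coordinate $j$ of the label are those of this version, of which there are at
most $P$. If not, coordinate $j$ receives no new pass. Thus, the label fits $\cC$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $t<n/2$. Algorithm~\ref{alg:camp} is a server emulation. In every execution with $f\le t$ Byzantine
nodes, it has at most
\[
1+\Bigl\lfloor\frac{f}{n-2t}\Bigr\rfloor
\]
forks. The parameter $m$ can be chosen to give either of the following bounds.
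\begin{enumerate}
\item[(a)] Work at most $\lfloor n/(n-2t)\rfloor\,T$ per non-faulty node, in $O(n^3T)$ communication
rounds.
\item[(b)] For any $0<\eta\le1$, work at most $(1+\eta)\lfloor n/(n-2t)\rfloor\,T$ per non-faulty node, in
$O(T+n^4/\eta)$ communication rounds.
\end{enumerate}
All messages have length polynomial in $n$, $T$, $\ell$ and $\log m$.
\end{theorem}
\begin{proof}
The last epoch has $3n^3+1$ slots, and the non-faulty nodes write at most $3n^3$ blanks in total. So they
all have a table in some slot $s^*$ of this epoch, and $H^{s^*}$ commits a list $\Lambda$ there.

Fix $i\in H$, and let $s\ge s^*$ be the last slot in which $i$ has a table. The final value of $\pi_i$ is
$\lambda(\cC)$ for a camp $\cC$ computed after phase $s-1$. This camp contains $\cP_i$ and hence $H^{s-1}$.
By Lemma~\ref{lem:view}, it is a camp of $\cN^{s-1}$, so Lemma~\ref{lem:label} applies to it.

\textbf{Genuine outputs.} The history $\pi_i$ has length $E=T+nP$ and fits $\cC$. At most $nP$ of its
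vectors contain a pass, so $\bar\pi_i$ has at least $T$ vectors. Consider one of the first $T$ of them, and
let $\rho$ be the part of $\pi_i$ that precedes it. For $j\in H$, the true log of $j$ lies in $\bigcup\cC$.
Coordinate $j$ of the vector is therefore the value of a true sheet of $j$ at $\rho$, which is
$A_j(\bar\rho)$. Hence, the output is genuine.

\textbf{Number of forks.} If $s=s^*$, then $\pi_i\in\Lambda$ by~\eqref{eq:member}. If $s>s^*$, then
$H^{s-1}\in\cC$ has committed $\Lambda$ in the current epoch, and $\pi_i\in\Lambda$ by
Lemma~\ref{lem:label}. So all outputs come from $\Lambda$. This list consists of the labels of the camps
that contain $H^{s^*-1}$ in the family $\cF_i$ after phase $s^*-1$, and that family is clean by
Lemma~\ref{lem:clean}. Lemma~\ref{lem:camps} with $X=Y=H^{s^*-1}$ gives $(|\Lambda|-1)g\le n-|H|=f$.

\textbf{Work and rounds.} A node writes $E$ sheets with at most $\lfloor n/g\rfloor$ answers each. The number
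of communication rounds is $2E(m+1)+O(n^3)$. For (a), take $m=3n^3+1$, so that $E=T$. For (b), take
$m=\lceil3n^4/(\eta T)\rceil$. Then $E\le T+3n^4/m\le(1+\eta)T$ and $E(m+1)=O(T+n^4/\eta)$.
\end{proof}

\subsection{Consequences}

For $T=1$, a server emulation lets each node output a vector that contains the inputs of all non-faulty
nodes. With one fork this is interactive consistency~\cite{psl}. Since $1+\lfloor t/g\rfloor\le k$ is
equivalent to $t<kg$, Theorems~\ref{thm:forks} and~\ref{thm:main} give the following.

\begin{corollary}\label{cor:ic}
Let $t<n/2$ and $k\ge1$. There is a deterministic protocol in which the non-faulty nodes output at most $k$
different vectors, each containing the input of every non-faulty node, if and only if $n>2t+t/k$.
\end{corollary}

For general $T$, each client applies the server's rule to its own transcript. Any statement that holds for the
server against all Byzantine answers then holds for each client, with the same constants. This includes the
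approximation ratio of the aggregation rule in each round as well as the quality of the final model. We
illustrate this with the assumptions on the losses made in~\cite{source}.

\begin{corollary}\label{cor:median}
Let $t<n/2$, and let the average loss $Q$ of the non-faulty clients be non-negative and $L$-smooth. Suppose
that at every model $\theta$ that can be reached, their gradient estimates have average distance at most
$\zeta$ from $\nabla Q(\theta)$. With work at most $\lfloor n/(n-2t)\rfloor\,T$, every non-faulty client obtains
a sequence of models starting at the common initial model $\theta_0$ such that
\[
\frac1T\sum_{s=0}^{T-1}\lVert\nabla Q(\theta_s)\rVert_2^2\le\frac{2L\,Q(\theta_0)}{T}
+4\Bigl(\frac{n-t}{n-2t}\Bigr)^2\zeta^2 .
\]
At most $1+\lfloor f/(n-2t)\rfloor$ different sequences occur.
\end{corollary}
\begin{proof}
Emulate the server that sets $\theta_{s+1}=\theta_s-\mu_s/L$, where $\mu_s$ is a geometric median of the $n$
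answers $v_1,\dots,v_n$ at $\theta_s$, chosen by a fixed rule. The analysis of this server is standard. Comparing
the sum of distances at $\mu_s$ with that at $\nabla Q(\theta_s)$ gives
\[
(n-2f)\lVert\mu_s-\nabla Q(\theta_s)\rVert_2\le2\sum_{j\in H}\lVert v_j-\nabla Q(\theta_s)\rVert_2\le2(n-f)\zeta .
\]
Smoothness gives
$2L\bigl(Q(\theta_{s+1})-Q(\theta_s)\bigr)\le\lVert\mu_s-\nabla Q(\theta_s)\rVert_2^2-\lVert\nabla Q(\theta_s)\rVert_2^2$.
It remains to sum over $s$ and to use $(n-f)/(n-2f)\le(n-t)/(n-2t)$.
\end{proof}

Note that Theorem~\ref{thm:main} treats the samples of the clients as fixed. A bound in expectation that relies on
the adversary not knowing future samples does not transfer automatically, because the adversary can influence
which fork survives after it has seen later answers.

\section{Related work}\label{sec:related}

\textbf{Byzantine-tolerant learning with a server.}
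Pillutla et al.~\cite{pillutla} aggregate with the geometric median. Allouah et al.~\cite{mixing,breakdown} give
tight error bounds for heterogeneous data, and Gaucher et al.~\cite{gaucher} study accelerated methods. Liu et
al.~\cite{liu} note that server algorithms can be simulated among peers by Byzantine broadcast when $t<n/3$.
Theorem~\ref{thm:main} extends the range of such simulations to $t<n/2$.

\textbf{Byzantine collaborative learning.}
El-Mhamdi et al.~\cite{jungle} prove that collaborative learning is equivalent to averaging agreement. Their
definition requires the final models to be close, which we do not require, and their network is asynchronous.
Farhadkhani et al.~\cite{monna} reduce the gradient overhead in that setting for small fractions of faulty nodes.
Cambus and Melnyk~\cite{centroid} introduce an approximation ratio for the mean, and Cambus et al.~\cite{source}
adapt it to the geometric median. Milentijevi\'c and Schmid~\cite{ball} obtain approximate agreement with
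dimension-free guarantees under ball validity. All of these works aim at a common output and stay below $n/3$
faults.

\textbf{Byzantine agreement beyond one third.}
Pease et al.~\cite{psl} prove Corollary~\ref{cor:ic} for $k=1$. With signatures and a public-key infrastructure, a
single vector is possible for any $t$~\cite{ds}. The closest result without setup is the broadcast with extended
validity of Fitzi et al.~\cite{twothreshold}. In our notation, it keeps the value of a non-faulty sender intact
under $t$ faults and gives agreement when $f<n-2t$. This is the range in which Theorem~\ref{thm:main} has one fork.
It gives no bound on the number of vectors for larger $f$.

The threshold $n>2t+t/k$ has appeared as a necessary condition for variants of Byzantine $k$-set
agreement~\cite{dmr,bir}, see also~\cite{dfs} for synchronous systems. There, a node that sees enough disagreement
may decide on a default value. This is not possible in our problem, where every output must contain all non-faulty
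inputs. Li and Mazi\`eres~\cite{bft2f} use signatures to restrict the forks of a replicated service beyond one third
of faulty replicas. To our knowledge, neither the upper bound of Corollary~\ref{cor:ic} for general $k\ge2$ nor a
setup-free emulation with constant work overhead for $t\ge n/3$ was known.

\textbf{Techniques.}
Several ingredients are adapted from earlier work. The lower bounds use the method of~\cite{flm}. Charging failed
phases to a bounded number of newly exposed inconsistencies is the idea of dispute control~\cite{dispute}. Taking a
value from the most recent commit, as in Lemma~\ref{lem:label}, follows Paxos~\cite{paxos}.
Property~\eqref{eq:path} says that each identity induces a disjoint union of cliques. Aprile et al.~\cite{cvd} use
weightings of four-cycles and wheels to reduce cluster vertex deletion to chordal neighborhoods, and
Lemma~\ref{lem:forbidden} uses the same kind of counting.

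\section{Conclusion}\label{sec:conclusion}

This paper showed that an honest majority of peers can obtain the worst-case guarantees of a trusted server. Beyond
one third of faulty nodes, the clients lose the uniqueness of the model, and the exact loss is one further model for
every $n-2t$ faulty nodes. When $t/n$ is bounded away from $1/2$, the number of gradients grows by a constant factor,
and long training runs need a constant number of communication rounds per learning round on average. It remains open
whether the local computation can be made polynomial, how far the additive term $n^4$ can be reduced, and what the
corresponding bounds are in asynchronous networks.

\begin{thebibliography}{99}
\small

\bibitem{mixing} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In \emph{AISTATS}, 2023.

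\bibitem{breakdown} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk.
Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. In \emph{NeurIPS}, 2023.

\bibitem{cvd} M.~Aprile, M.~Drescher, S.~Fiorini, and T.~Huynh.
A tight approximation algorithm for the cluster vertex deletion problem. \emph{Mathematical Programming}, 197, 2023.

\bibitem{dispute} Z.~Beerliov\'a-Trub\'iniov\'a and M.~Hirt.
Efficient multi-party computation with dispute control. In \emph{TCC}, 2006.

\bibitem{blair} J.~R.~S. Blair and B.~Peyton.
An introduction to chordal graphs and clique trees. In \emph{Graph Theory and Sparse Matrix Computation}. Springer, 1993.

\bibitem{bir} Z.~Bouzid, D.~Imbs, and M.~Raynal.
A necessary condition for Byzantine $k$-set agreement. \emph{Information Processing Letters}, 116(12), 2016.

\bibitem{centroid} M.~Cambus and D.~Melnyk.
Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741.

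\bibitem{source} M.~Cambus, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid.
Approximate agreement algorithms for Byzantine collaborative learning. arXiv:2504.01504, 2025.

\bibitem{dfs} C.~Delporte-Gallet, H.~Fauconnier, and M.~Safir.
Byzantine $k$-set agreement. In \emph{NETYS}, 2020.

\bibitem{dmr} R.~De~Prisco, D.~Malkhi, and M.~Reiter.
On $k$-set consensus problems in asynchronous systems. \emph{IEEE Transactions on Parallel and Distributed Systems}, 12(1), 2001.

\bibitem{ds} D.~Dolev and H.~R. Strong.
Authenticated algorithms for Byzantine agreement. \emph{SIAM Journal on Computing}, 12(4), 1983.

\bibitem{jungle} E.-M. El-Mhamdi, S.~Farhadkhani, R.~Guerraoui, A.~Guirguis, L.-N. Hoang, and S.~Rouault.
Collaborative learning in the jungle (decentralized, Byzantine, heterogeneous, asynchronous and nonconvex learning). In \emph{NeurIPS}, 2021.

\bibitem{monna} S.~Farhadkhani, R.~Guerraoui, N.~Gupta, L.-N. Hoang, R.~Pinot, and J.~Stephan.
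Robust collaborative learning with linear gradient overhead. In \emph{ICML}, 2023.

\bibitem{flm} M.~J. Fischer, N.~A. Lynch, and M.~Merritt.
Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1), 1986.

\bibitem{twothreshold} M.~Fitzi, M.~Hirt, T.~Holenstein, and J.~Wullschleger.
Two-threshold broadcast and detectable multi-party computation. In \emph{EUROCRYPT}, 2003.

\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx.
From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

\bibitem{paxos} L.~Lamport.
The part-time parliament. \emph{ACM Transactions on Computer Systems}, 16(2), 1998.

\bibitem{bft2f} J.~Li and D.~Mazi\`eres.
Beyond one-third faulty replicas in Byzantine fault tolerant systems. In \emph{NSDI}, 2007.

\bibitem{liu} S.~Liu, N.~Gupta, and N.~H. Vaidya.
Approximate Byzantine fault-tolerance in distributed optimization. In \emph{PODC}, 2021.

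\bibitem{ball} T.~Milentijevi\'c and S.~Schmid.
Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

\bibitem{psl} M.~Pease, R.~Shostak, and L.~Lamport.
Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2), 1980.

\bibitem{pillutla} K.~Pillutla, S.~M. Kakade, and Z.~Harchaoui.
Robust aggregation for federated learning. \emph{IEEE Transactions on Signal Processing}, 70, 2022.

\end{thebibliography}

\end{document}
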